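# AUGMENTED LAGRANGIAN METHODS WITHOUT STOPPING RULES IN SMOOTH CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Hestenes-Powell method of multipliers is studied for convex programs in Hilbert space that have a Kuhn-Tucker pair and gradients that are Lipschitz on bounded sets. The penalty parameters are nondecreasing and bounded. The method is shown to converge globally with any inner descent algorithm, stopped at any time, provided that it starts from a point at least as good as a reference point. The reference point is updated by one projected gradient step per multiplier update. No proximal term or tolerance is needed, and convergence is linear under an error bound. Without a reference point, and with a fixed penalty, dividing the optimality gap of each subproblem by a fixed factor greater than 9 is enough, and the number 9 is sharp. A version with a fixed number of extragradient steps is given for monotone variational inequalities.

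## 1. INTRODUCTION

Consider the convex program

$$\text{(P)}\qquad \text{minimize } f_0(x) \text{ over } x\in X \text{ with } f(x)=(f_1(x),\dots,f_m(x))\le 0 .$$

Here $X$ is a closed convex set in a real Hilbert space $H$. The functions $f_i:H\to R$ are convex and differentiable, with gradients that are Lipschitz on bounded sets. We assume that the set $Z$ of Kuhn-Tucker pairs is nonempty, and write $f^*$ for the optimal value. The augmented Lagrangian is

$$L(x,y,c)=f_0(x)+\frac1{2c}\Big(|(y+cf(x))_+|^2-|y|^2\Big). \tag{1}$$

The method of Hestenes [1] and Powell [2] takes an approximate minimizer $x^{k+1}$ of $F_k=L(\cdot,y^k,c_k)$ over $X$ and sets $y^{k+1}=(y^k+c_kf(x^{k+1}))_+$. The question is how good $x^{k+1}$ has to be.

The classical global theory [3] bounds the gap $F_k(x^{k+1})-\inf_XF_k$, which usually cannot be observed. A test on the gradient of $F_k$ can be observed, but the results of Polyak and Tretyakov [4] and Bertsekas [5] for it are local. Rockafellar [3], [6] obtained global convergence under a gradient test by adding $(\mu^2/2c_k)|x-x^k|^2$ to $F_k$. He introduced the weight $\mu$ in [6] because the added term slowed the method.

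Eckstein [7] and Eckstein and Silva [8] later found gradient tests that need no added term. The test in [8] uses an auxiliary sequence, following Solodov and Svaiter [9]. Tests based on duality gaps appear in [10], and [11] is a recent study of the inexact method. All these rules impose an accuracy condition at the point that is accepted.

We show that no accuracy condition is needed. The following scheme will be called the *comparison multiplier method*.

$$\begin{aligned}
&\text{parameters:}\quad N\ge1,\quad \alpha_{-1}>0,\quad 0<c_k\nearrow c_\infty<\infty\\
&\text{start:}\quad \xi^0\in X,\quad y^0\ge0\\
&\xi^{k+1}=\text{result of $N$ steps } p\mapsto P_X(p-\alpha_k\nabla F_k(p)) \text{ from } \xi^k\\
&x^{k+1}=\text{any point of $X$ with } F_k(x^{k+1})\le F_k(\xi^{k+1})\\
&y^{k+1}=(y^k+c_kf(x^{k+1}))_+ .
\end{aligned}$$

Here $P_X$ is the projection on $X$. The step size $\alpha_k$ is the first of $\alpha_{k-1},\alpha_{k-1}/2,\dots$ for which each of the $N$ steps $p\mapsto p'$ satisfies

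$$\alpha\,|\nabla F_k(p')-\nabla F_k(p)|\le\tfrac14|p'-p| . \tag{2}$$

One may take $N=1$. The subproblem and the multiplier update are the original ones. To satisfy the rule for $x^{k+1}$, start any descent algorithm from the better of $x^k$ and $\xi^{k+1}$, and stop it at any time. Both the algorithm and the effort may change with $k$.

Theorem 1 proves global convergence. The reason is that the gradient steps act like the proximal term of [6], with $\mu^2=c_k/(N\alpha_k)$. Theorem 2 gives a linear rate when the constant $a_\mu$ of [6] is finite. Theorem 3 shows that the gradient test of [4], [5] then yields the sharper modulus associated with the limit $\mu\searrow0$.

The sequence $\xi^k$ cannot be replaced by $x^k$, as §5 shows. There Theorem 4 determines how much progress from $x^k$ is enough. Theorem 5 treats variational inequalities.

Several ingredients are known. For $N=1$ and $x^k=\xi^k$, the scheme is essentially the linearized augmented Lagrangian method [12], [13], and our distance estimate extends the one used there. Fixed numbers of warm-started inner steps have been analyzed for other primal-dual schemes [14]. Comparison with a gradient step resembles the Cauchy point condition of trust region methods. What is added here is that the multiplier may be computed from an arbitrary better point, and that the estimate is uniform in $N$.

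The results have three restrictions. Unbounded penalties are not covered. Arbitrarily chosen points $x^k$ are asymptotically minimizing, but it is $\xi^k$ whose convergence is proved. For variational inequalities the inner algorithm is prescribed.

## 2. INEQUALITIES FOR THE AUGMENTED LAGRANGIAN

Let $\ell(x,y)=f_0(x)+y\cdot f(x)$, and let $N_X$ denote the normal cone to $X$. The operator

$$T(x,y)=\big(\nabla_x\ell(x,y)+N_X(x)\big)\times\big(-f(x)+N_{R^m_+}(y)\big)$$

is maximal monotone [6, §2]. Its zero set is $Z=X^*\times Y^*$, the product of the primal and dual solution sets. The symbol $z^*=(x^*,y^*)$ always denotes a point of $Z$.

Put $|(x,y)|_\mu^2=\mu^2|x|^2+|y|^2$. Let $a_\mu\in[0,\infty]$ be the infimum of the numbers $a$ such that

$$\operatorname{dist}_\mu(z,Z)\le a\,(\mu^{-2}|v|^2+|u|^2)^{1/2} \tag{3}$$

whenever $(v,u)\in T(z)$ is sufficiently small. If $Z$ is a single point, this is the constant of [6]. It is nondecreasing in $\mu$, and its finiteness does not depend on $\mu$. In finite dimensions it is finite for linear and convex quadratic programs [15], and for almost every solvable problem of the form $w\in T(z)$ [6, Proposition 2].

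Fix $\bar y\in R^m$ and $c>0$, and write $F=L(\cdot,\bar y,c)$ and $Y(x)=(\bar y+cf(x))_+$. The next facts are standard.

**Proposition 1**

For $x,x'\in X$ and $y\ge0$,

$$|Y(x)-y|^2\le|\bar y-y|^2+2c\,\big(F(x)-\ell(x,y)\big), \tag{4}$$

$$|Y(x)-y^*|^2\le|\bar y-y^*|^2+2c\,\big(F(x)-f^*\big), \tag{5}$$

$$F(x)-f^*+\tfrac1{2c}|Y(x)-\bar y|^2\le\nabla F(x)\cdot(x-x^*), \tag{6}$$

$$|Y(x)-Y(x')|^2\le c\,(\nabla F(x)-\nabla F(x'))\cdot(x-x'). \tag{7}$$

Moreover,

$$v\in\nabla F(x)+N_X(x)\quad\Longrightarrow\quad\big(v,(\bar y-Y(x))/c\big)\in T(x,Y(x)). \tag{8}$$

**Proof**

The function $y\mapsto\ell(x,y)-|y-\bar y|^2/2c$ attains its maximum over $y\ge0$ at $Y(x)$, with value $F(x)$. Its strong concavity gives (4). Since $\ell(x,y^*)\ge f^*$ on $X$, (5) follows.

We have $\nabla F(x)=\nabla_x\ell(x,Y(x))$. Together with the optimality condition for $Y(x)$, this gives (8). By convexity,

$$\ell(x',Y(x))\ge F(x)+\tfrac1{2c}|Y(x)-\bar y|^2+\nabla F(x)\cdot(x'-x).$$

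For $x'=x^*$ the left side is at most $f^*$, which proves (6). For general $x'$, combine this inequality with (4) at the point $x'$, taking $y=Y(x)$:

$$F(x')\ge F(x)+\nabla F(x)\cdot(x'-x)+\tfrac1{2c}|Y(x')-Y(x)|^2 .$$

Interchanging $x$ and $x'$ and adding gives (7). ∎

By (5), the multiplier moves toward $Y^*$ as soon as $F(x)<f^*$, however large the gap $F(x)-\inf_XF$ may be. We therefore need only an upper bound for $F(x)-f^*$ that telescopes over the iterations.

## 3. GRADIENT STEPS IN PLACE OF A PROXIMAL TERM

**Proposition 2**

Let $p_0\in X$ and $p_j=P_X(p_{j-1}-\alpha\nabla F(p_{j-1}))$. A step that satisfies (2) does not increase $F$, and it obeys

$$|p_j-x^*|^2\le|p_{j-1}-x^*|^2+(\alpha/c)|\bar y-y^*|^2 . \tag{9}$$

Suppose that the first $N$ steps satisfy (2), and put $\mu^2=c/(N\alpha)$. Then there is a number $D\ge\frac14\mu^2\sum_{j=1}^N|p_j-p_{j-1}|^2$, independent of $z^*$, such that

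$$2c\,(F(p_N)-f^*)+D\le\mu^2\big(|p_0-x^*|^2-|p_N-x^*|^2\big). \tag{10}$$

Furthermore, there are $i\in\{1,\dots,N\}$ and $v\in\nabla F(p_i)+N_X(p_i)$ such that, with $u=(\bar y-Y(p_i))/c$,

$$r^2:=\mu^{-2}|v|^2+|u|^2\le 13D/c^2 . \tag{11}$$

**Proof**

Put $d_j=p_j-p_{j-1}$ and $n_j=-d_j/\alpha-\nabla F(p_{j-1})$, so that $n_j\in N_X(p_j)$. Put also

$$v_j=\nabla F(p_j)+n_j,\qquad u_j=(\bar y-Y(p_j))/c .$$

Condition (2) says that $|\alpha v_j+d_j|\le|d_j|/4$. Since $n_j\cdot d_j\ge0$, convexity gives

$$F(p_{j-1})-F(p_j)\ge-v_j\cdot d_j\ge\frac3{4\alpha}|d_j|^2 . \tag{12}$$

Convexity and (2) also give

$$F(p_j)\le F(p_{j-1})+\nabla F(p_{j-1})\cdot d_j+|d_j|^2/4\alpha .$$

Add (6) at $p_{j-1}$, multiply by $2\alpha$, and use

$$2\alpha\nabla F(p_{j-1})\cdot(p_j-x^*)\le-2d_j\cdot(p_j-x^*)=|p_{j-1}-x^*|^2-|p_j-x^*|^2-|d_j|^2 .$$

The result is

$$2\alpha(F(p_j)-f^*)+\frac\alpha c|Y(p_{j-1})-\bar y|^2+\frac12|d_j|^2\le|p_{j-1}-x^*|^2-|p_j-x^*|^2 .$$

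By (7) and (2), $|Y(p_j)-Y(p_{j-1})|^2\le c|d_j|^2/4\alpha$. Hence

$$|Y(p_{j-1})-\bar y|^2\ge\tfrac12c^2|u_j|^2-c|d_j|^2/4\alpha ,$$

and therefore

$$2\alpha(F(p_j)-f^*)+\frac{\alpha c}2|u_j|^2+\frac14|d_j|^2\le|p_{j-1}-x^*|^2-|p_j-x^*|^2 . \tag{13}$$

By (5), $F(p_j)-f^*\ge-|\bar y-y^*|^2/2c$, so (9) follows.

From (12),

$$\sum_{j=1}^N2\alpha\,(F(p_j)-F(p_N))\ge\frac32\sum_{j=1}^N(j-1)|d_j|^2 .$$

Sum (13) over $j$ and multiply by $\mu^2$. Since $\frac14+\frac32(j-1)\ge\frac j4$, we obtain (10) with

$$D=\sum_{j=1}^N\Big(\frac{j\mu^2}4|d_j|^2+\frac{c^2}{2N}|u_j|^2\Big).$$

Finally, $|d_j|\ge\frac45\alpha|v_j|$ and $\mu^2\alpha^2=c^2/(N^2\mu^2)$. Thus

$$D\ge\frac{4c^2}{25N^2}\sum_{j=1}^Nj\,\big(\mu^{-2}|v_j|^2+|u_j|^2\big).$$

Since $\sum_{j\le N} j\ge N^2/2$, the index that minimizes the last bracket satisfies (11). ∎

We now return to the method. Write

$$z^k=(\xi^k,y^k),\qquad\mu_k^2=\frac{c_k}{N\alpha_k},\qquad\|(x,y)\|_k^2=|x|^2+\frac{N\alpha_{k-1}}{c_k}|y|^2 ,$$

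and let $D_k$ and $r_k$ be the quantities of Proposition 2 at iteration $k$. Because $F_k(x^{k+1})\le F_k(\xi^{k+1})$, inequalities (5) and (10) give

$$|y^{k+1}-y^*|^2-|y^k-y^*|^2\le2c_k\big(F_k(x^{k+1})-f^*\big)\le\mu_k^2\big(|\xi^k-x^*|^2-|\xi^{k+1}-x^*|^2\big)-D_k. \tag{14}$$

Since $\alpha_k$ does not increase and $c_k$ does not decrease,

$$\|z^{k+1}-z^*\|_{k+1}^2\le\|z^k-z^*\|_k^2-D_k/\mu_k^2 . \tag{15}$$

**Proposition 3**

The step sizes are well defined, and the total number of halvings is finite. In particular, $\mu_k$ increases to a finite limit $\mu$.

**Proof**

Below, $C$ denotes constants independent of $k$. Suppose that the iterations before the $k$th have been completed. By (15), $\|z^k-z^*\|_k\le\|z^0-z^*\|_0$, so

$$|y^k|\le C(1+\alpha_{k-1}^{-1/2}).$$

On any fixed ball, both the norm and the Lipschitz constant of $\nabla F_k$ are at most $C(1+|y^k|)$.

Consider a trial value $\alpha\le\alpha_{k-1}$. As long as the steps satisfy (2), inequality (9) keeps them within distance $\|z^0-z^*\|_0$ of $x^*$. The next step has length at most $C(\alpha_{k-1}+\alpha_{k-1}^{1/2})\le C$. Thus all the points that must be tested lie in one fixed ball. On this ball $\nabla F_k$ has Lipschitz constant at most $K(1+\alpha_{k-1}^{-1/2})$, with $K$ independent of $k$.

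It follows that the halving at iteration $k$ ends. It also follows that no halving occurs once $4K(\alpha_{k-1}+\alpha_{k-1}^{1/2})\le1$. ∎

## 4. APPLICATION TO CONVEX PROGRAMMING

A sequence $x^k\in X$ is called *asymptotically minimizing* if $f_0(x^k)\to f^*$ and $f(x^k)_+\to0$.

**Theorem 1**

Under the assumptions of §1, run the comparison multiplier method with any admissible choice of the points $x^k$. Then:

(a) $y^k$ converges to a point of $Y^*$, and $\xi^k$ converges weakly to a point of $X^*$.

(b) The sequence $x^k$ is asymptotically minimizing.

(c) The averages $\bar x^K=\sum_{k<K}\alpha_kx^{k+1}/\sum_{k<K}\alpha_k$ satisfy

$$|f_0(\bar x^K)-f^*|+|f(\bar x^K)_+|=O(1/K).$$

**Proof**

By (15) and Proposition 3, $D_k\to0$, and $|z^k-z^*|_\mu$ converges for every $z^*\in Z$. Proposition 2 and (8) provide points $(p_i,Y(p_i))$ whose distance from $z^k$ tends to zero, and at which $T$ has elements tending to zero in norm.

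The graph of a maximal monotone operator is closed under weak convergence of the arguments together with strong convergence of the values. Hence every weak cluster point of $z^k$ lies in $Z$. Opial's lemma [16] now gives weak convergence of $z^k$, which is (a).

For (b), first note that

$$f(x^{k+1})\le(y^{k+1}-y^k)/c_k\to0 .$$

Both $|y^k-y^*|$ and $|\xi^k-x^*|$ converge, so the outer terms of (14) tend to zero. Thus $F_k(x^{k+1})\to f^*$. By (1),

$$f_0(x^{k+1})=F_k(x^{k+1})-\big(|y^{k+1}|^2-|y^k|^2\big)/2c_k\to f^* . \tag{16}$$

For (c), repeat the derivation of (15) with (4) in place of (5). For every $y\ge0$ this gives

$$2N\alpha_k\big(\ell(x^{k+1},y)-f^*\big)\le\|z^k-(x^*,y)\|_k^2-\|z^{k+1}-(x^*,y)\|_{k+1}^2 .$$

Sum over $k<K$, use convexity in $x$, and maximize over $y\ge0$ with $|y|\le|y^*|+1$. Since $\alpha_k$ is bounded away from zero,

$$f_0(\bar x^K)-f^*+(|y^*|+1)\,|f(\bar x^K)_+|\le C/K .$$

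We also have $f_0(\bar x^K)-f^*\ge-|y^*|\,|f(\bar x^K)_+|$. These two inequalities give (c). ∎

**Remark 1**

The choice $x^k=\xi^k$ is admissible. Thus the ordinary multiplier method converges when each minimization is replaced by any fixed number of warm-started projected gradient steps, with the step sizes of §1.

In the next two theorems, a ratio $0/0$ is read as $0$.

**Theorem 2**

In Theorem 1, suppose that $a_\mu<\infty$, where $\mu=\lim\mu_k$. Then

$$\limsup_{k\to\infty}\frac{\operatorname{dist}_\mu(z^{k+1},Z)}{\operatorname{dist}_\mu(z^k,Z)}\le\Big(1+\frac{c_\infty^2}{40\,(a_\mu+c_\infty)^2}\Big)^{-1/2}<1 . \tag{17}$$

The sequence $z^k$ converges in norm at a geometric rate. The quantities $f_0(x^k)-f^*$ and $f(x^k)_+$ also tend to zero at a geometric rate.

**Proof**

Fix $a>a_\mu$. Use the notation of Proposition 2 at iteration $k$, with $c=c_k$ and $r=r_k$. Since $r_k\to0$ and $\mu_k\to\mu$, (3) provides, for large $k$, a point $z^*\in Z$ with

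$$\mu_k^2|p_i-x^*|^2+|Y(p_i)-y^*|^2\le a^2r^2 .$$

Hence $|y^k-y^*|\le(a+c)r$. Applying (9) to the remaining steps gives

$$\mu_k^2|\xi^{k+1}-x^*|^2\le a^2r^2+(a+c)^2r^2 .$$

By (12) and (6),

$$F_k(x^{k+1})-f^*\le F_k(p_i)-f^*\le v\cdot(p_i-x^*)\le ar^2 .$$

So (5) gives $|y^{k+1}-y^*|^2\le(a+c)^2r^2+2acr^2$. Adding the two estimates and using (11), we find

$$\operatorname{dist}_{\mu_k}(z^{k+1},Z)^2\le3(a+c)^2r^2\le39\,(1+a/c)^2D_k .$$

Now apply (14) to the point of $Z$ nearest to $z^k$:

$$D_k\le\operatorname{dist}_{\mu_k}(z^k,Z)^2-\operatorname{dist}_{\mu_k}(z^{k+1},Z)^2 .$$

Letting $k\to\infty$ and then $a\searrow a_\mu$ proves (17).

By (15), all the points $z^l$ with $l\ge k$ lie within $C\operatorname{dist}_\mu(z^k,Z)$ of the point of $Z$ nearest to $z^k$. This gives geometric convergence in norm. The last assertion follows from (14) and (16), as in the proof of Theorem 1(b). ∎

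**Remark 2**

The bound in [6] for the proximal multiplier method is $(1+c_\infty^2/a_\mu^2)^{-1/2}$. Like (17), it guarantees a digit of accuracy in $O(1+a_\mu^2/c_\infty^2)$ multiplier updates. The constant in (17) depends neither on $N$ nor on the inner algorithm.

More accurate minimization gives a better modulus. The gradient test of [4], [5] is

$$\operatorname{dist}\big(0,\nabla F_k(x^{k+1})+N_X(x^{k+1})\big)\le\frac{\sigma_k}{c_k}|y^{k+1}-y^k| . \tag{18}$$

**Theorem 3**

In Theorem 2, suppose that (18) also holds for all large $k$, with $\sigma_k\to0$. Put $\bar a=\inf_{\nu>0}a_\nu$. Then $\operatorname{dist}(x^{k+1},X^*)=O(|y^{k+1}-y^k|)$, and

$$\limsup_{k\to\infty}\frac{\operatorname{dist}(y^{k+1},Y^*)}{\operatorname{dist}(y^k,Y^*)}\le\frac{\bar a}{(\bar a^2+c_\infty^2)^{1/2}} .$$

**Proof**

Let $u^k=(y^k-y^{k+1})/c_k$, which tends to zero by Theorem 1. By (8) and (18), there is $v^k$ with $|v^k|\le\sigma_k|u^k|$ and $(v^k,u^k)\in T(x^{k+1},y^{k+1})$.

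Fix $\nu>0$ and $a>a_\nu$. For large $k$, (3) gives

$$\nu^2\operatorname{dist}(x^{k+1},X^*)^2+\operatorname{dist}(y^{k+1},Y^*)^2\le a^2|u^k|^2 .$$

This proves the first assertion.

Take $x^*$ nearest to $x^{k+1}$ and $y^*$ nearest to $y^k$. Monotonicity gives

$$u^k\cdot(y^{k+1}-y^*)\ge-v^k\cdot(x^{k+1}-x^*)\ge-o(|u^k|^2).$$

Therefore

$$\operatorname{dist}(y^k,Y^*)^2\ge|y^{k+1}-y^*|^2+(c_\infty^2-o(1))|u^k|^2\ge\Big(1+\frac{c_\infty^2}{a^2}-o(1)\Big)\operatorname{dist}(y^{k+1},Y^*)^2 .$$

Take the infimum over $a$ and $\nu$. ∎

**Remark 3**

When $H$ is finite-dimensional and the Kuhn-Tucker pair is unique, [6, Proposition 3] identifies $\bar a$ with the Lipschitz constant $a_0$ of the dual problem. Theorem 3 then gives the classical modulus of the exact multiplier method. It does so from every starting point, without a test on the gap and without summability of $\sigma_k$.

## 5. RULES BASED ON THE CURRENT POINT

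It would be simpler to take the gradient step from $x^k$ and discard $\xi^k$. This fails even for a linear program in one variable.

**Example**

Let $X=H=R$, $f_0(x)=-4sx$, $f_1(x)=sx$ and $c_k=1$, where $s>0$. The only Kuhn-Tucker pair is $(0,4)$. The sequences

$$y^k=4+(-1)^k,\qquad x^k=2(-1)^k/s$$

obey the multiplier update. Wherever $y^k+sx\ge0$, we have

$$F_k(x)-\inf F_k=\tfrac12(y^k+sx-4)^2 .$$

So the gap is $9/2$ at $x^k$ and $1/2$ at $x^{k+1}$.

A gradient step from $x^k$ that satisfies (2) retains at least $3/4$ of the gradient. It therefore leaves a gap of at least $(9/16)(9/2)>1/2$, and $x^{k+1}$ is better than any such step. In addition, (18) holds with $\sigma_k=s/2$, which can be any prescribed positive constant. Nevertheless the iterates cycle.

In this example the gap is divided by 9 at each iteration. Any larger factor forces convergence. For linear saddle point systems, the corresponding factor $1/3$ in the energy norm appears in Bramble, Pasciak and Vassilev [17]. The device of adding primal and dual gaps is used by Hong and Luo [18].

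Fix $c$, and let $g(y)=\inf_{x\in X}L(x,y,c)$.

**Theorem 4**

Let $c_k\equiv c$, $x^0\in X$ and $0\le\gamma<1/9$. Suppose that the ordinary multiplier method is run with points $x^{k+1}\in X$ satisfying

$$F_k(x^{k+1})-\inf_XF_k\le\gamma\,\big(F_k(x^k)-\inf_XF_k\big). \tag{19}$$

Then $y^k$ converges to a point of $Y^*$, and $x^k$ is asymptotically minimizing.

If $f^*-g(y)\ge\kappa\operatorname{dist}(y,Y^*)^2$ near the limit for some $\kappa>0$, then $y^k$ converges at a geometric rate.

For $\gamma=1/9$, convergence can fail.

**Proof**

The last assertion is the example.

We have $g\le L(x^*,\cdot,c)\le f^*$, and $g$ is finite by (5). The function $L(x,y,c)+|y|^2/2c$ is jointly convex in $(x,y)$. Hence $g(y)+|y|^2/2c$ is convex, and $g$ is continuous. Put $d=y^{k+1}-y^k$ and

$$\Delta_k=F_k(x^{k+1})-g(y^k),\quad R_k=|d|^2/c,\quad G_k=g(y^{k+1})-g(y^k),\quad P_k=f^*-g(y^k).$$

The function $L(x^{k+1},\cdot,c)$ is concave, with gradient $d/c$ at $y^k$. So for every real $\tau$,

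$$h(\tau):=g(y^k+\tau d)-g(y^k)\le L(x^{k+1},y^k+\tau d,c)-g(y^k)\le\Delta_k+\tau R_k . \tag{20}$$

The function $h(\tau)+\tau^2R_k/2$ is convex and vanishes at $0$. Using its values at $1$ and $-1/2$, we get

$$0\le\tfrac13\big(G_k+\tfrac12R_k\big)+\tfrac23\big(\Delta_k-\tfrac12R_k+\tfrac18R_k\big).$$

That is, $R_k\le4G_k+8\Delta_k$. Now (19), together with (20) at $\tau=1$, gives

$$\Delta_{k+1}\le\gamma\,(\Delta_k+R_k-G_k)\le9\gamma\,\Delta_k+3\gamma\,G_k .$$

Every sum $G_k+\dots+G_l$ is at most $P_k$. Since $9\gamma<1$, summing the last two estimates yields

$$S_k:=\sum_{j\ge k}(\Delta_j+R_j)\le C\,(\Delta_k+P_k)<\infty . \tag{21}$$

By (5),

$$|y^{k+1}-y^*|^2\le|y^k-y^*|^2+2c\,(\Delta_k-P_k). \tag{22}$$

It follows that $|y^k-y^*|$ converges for each $y^*\in Y^*$, and that $\sum P_k<\infty$.

Let $\bar y$ be a cluster point of $y^k$. Then $g(\bar y)=f^*$, so $x^*$ minimizes $F=L(\cdot,\bar y,c)$ over $X$, with value $f^*$. Inequality (6) at $x=x^*$ gives $Y(x^*)=\bar y$, and then (8) gives $\bar y\in Y^*$. Hence $y^k\to\bar y$. Since $F_k(x^{k+1})-f^*=\Delta_k-P_k\to0$, the sequence $x^k$ is asymptotically minimizing, as in Theorem 1(b).

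Under the growth condition, take $y^*$ nearest to $y^k$ in (22). For large $k$,

$$P_k-\Delta_k\le|d|\,|y^k-y^*|/c\le\big(R_kP_k/c\kappa\big)^{1/2}.$$

Hence $P_k\le2\Delta_k+R_k/c\kappa$. With (21), this gives $S_k\le C'(S_k-S_{k+1})$. Thus $S_k$, and with it $|y^{k+1}-y^k|$, tends to zero geometrically. ∎

**Remark 4**

Rule (19) can be enforced by a fixed number of inner iterations when the inner algorithm has a known linear rate. In general it cannot be checked, whereas the comparison rule always can.

## 6. APPLICATION TO VARIATIONAL INEQUALITIES

Let $A:H\to H$ be monotone and Lipschitz on bounded sets. As in [6, §5], replace $\nabla f_0$ by $A$ in the definition of $T$. The operator remains maximal monotone [6, Proposition 1]. Its zeros are the solutions, with multipliers, of the variational inequality for $A$ on $\{x\in X\mid f(x)\le0\}$. Denote the zero set again by $Z$, and define $a_\mu$ by (3). The role of $\nabla F_k$ passes to

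$$A_k(x)=A(x)+\sum_{i=1}^m\big(y_i^k+c_kf_i(x)\big)_+\nabla f_i(x).$$

There are now no function values to compare. We use the extragradient steps of Korpelevich [19], averaged as in Nemirovski [20]. The parameters and the start are those of §1.

$$\begin{aligned}
&p_0=\xi^k\\
&q_j=P_X(p_{j-1}-\alpha_kA_k(p_{j-1})),\quad p_j=P_X(p_{j-1}-\alpha_kA_k(q_j)),\quad j=1,\dots,N\\
&\xi^{k+1}=p_N,\qquad x^{k+1}=(q_1+\dots+q_N)/N\\
&y^{k+1}=(y^k+c_kf(x^{k+1}))_+ .
\end{aligned}$$

The step size is obtained from $\alpha_{k-1}$ by halving until, for every $j$,

$$\alpha\,|A_k(q_j)-A_k(p_{j-1})|\le\tfrac14|q_j-p_{j-1}| . \tag{23}$$

**Theorem 5**

Suppose that $Z\ne\emptyset$. For every $N\ge1$, the total number of halvings is finite, and $(x^k,y^k)$ converges weakly to a point of $Z$. If the constants $a_\mu$ are finite, the convergence is in norm and at a geometric rate.

**Proof**

Fix $z^*\in Z$. Consider one step satisfying (23), and write $p,q,p'$ for $p_{j-1},q_j,p_j$. The two projections give

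$$2\alpha A_k(q)\cdot(p'-x^*)\le|p-x^*|^2-|p'-x^*|^2-|p'-p|^2,$$

$$2\alpha A_k(p)\cdot(q-p')\le|p'-p|^2-|q-p'|^2-|q-p|^2 .$$

By (23),

$$2\alpha(A_k(q)-A_k(p))\cdot(q-p')\le|q-p'|^2+\tfrac1{16}|q-p|^2 .$$

Adding these three inequalities gives

$$2\alpha A_k(q)\cdot(q-x^*)+\tfrac{15}{16}|q-p|^2\le|p-x^*|^2-|p'-x^*|^2 . \tag{24}$$

The pair $z^*$ is also a Kuhn-Tucker pair of (P) with the objective $A(x^*)\cdot(x-x^*)$, whose optimal value is $0$. Let $F^*$ be the augmented Lagrangian of this program at $(y^k,c_k)$. Monotonicity of $A$ and (6) give

$$A_k(q)\cdot(q-x^*)\ge\nabla F^*(q)\cdot(q-x^*)\ge F^*(q)+\tfrac1{2c_k}|Y(q)-y^k|^2 .$$

Insert this in (24). With (5), the result gives (9). Summing the result over $j$ and using the convexity of $F^*$, we obtain

$$2c_kF^*(x^{k+1})+D_k\le\mu_k^2\big(|\xi^k-x^*|^2-|\xi^{k+1}-x^*|^2\big),$$

where now

$$D_k=\sum_{j=1}^N\Big(\tfrac{15}{16}\mu_k^2|q_j-p_{j-1}|^2+\tfrac1N|Y(q_j)-y^k|^2\Big).$$

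Inequality (5) for $F^*$ then yields (15).

The proof of Proposition 3 used only (9), (15) and the bounds for $\nabla F_k$ on balls. It therefore applies with $A_k$ in place of $\nabla F_k$. So $\alpha_k$ is eventually constant and $D_k\to0$.

By (23), $|p_j-q_j|\le\frac14|q_j-p_{j-1}|$. Hence $|x^{k+1}-\xi^k|=O(D_k^{1/2})$. The point $(q_1,Y(q_1))$ is likewise within $O(D_k^{1/2})$ of $z^k$. At this point $T$ contains

$$\Big(A_k(q_1)-A_k(p_0)+\frac{p_0-q_1}{\alpha_k},\ \frac{y^k-Y(q_1)}{c_k}\Big),$$

which has norm $O(D_k^{1/2})$. Weak convergence follows as in Theorem 1(a).

If $a_\mu<\infty$, then (3) gives $\operatorname{dist}(z^k,Z)^2\le CD_k$ for large $k$. By (15), the distance from $z^k$ to $Z$ in the norm $\|\cdot\|_k$ then decreases by a fixed factor at each iteration. Geometric convergence in norm follows as in Theorem 2. ∎

## REFERENCES

[1] M. R. Hestenes, "Multiplier and gradient methods", J. Optim. Theory Appl. 4 (1969), 303-320.

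[2] M. J. D. Powell, "A method for nonlinear constraints in minimization problems", in Optimization (R. Fletcher, ed.), Academic Press, 1969, 283-298.

[3] R. T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming", Math. Oper. Res. 1 (1976), 97-116.

[4] B. T. Polyak and N. V. Tretyakov, "The method of penalty bounds for constrained extremum problems", U.S.S.R. Comput. Math. Math. Phys. 13 (1973), 42-58.

[5] D. P. Bertsekas, "On penalty and multiplier methods for constrained minimization", SIAM J. Control Optim. 14 (1976), 216-235.

[6] R. T. Rockafellar, "Monotone operators and augmented Lagrangian methods in nonlinear programming", in Nonlinear Programming 3, Academic Press, 1978, 1-25.

[7] J. Eckstein, "A practical general approximation criterion for methods of multipliers based on Bregman distances", Math. Program. 96 (2003), 61-86.

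[8] J. Eckstein and P. J. S. Silva, "A practical relative error criterion for augmented Lagrangians", Math. Program. 141 (2013), 319-348.

[9] M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator", Set-Valued Anal. 7 (1999), 323-345.

[10] Y. Cui, D. Sun and K.-C. Toh, "On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming", Math. Program. 178 (2019), 381-415.

[11] R. Andrews, J. Carpentier and A. Taylor, "Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms", arXiv:2506.22428.

[12] X. Zhang, M. Burger and S. Osher, "A unified primal-dual algorithm framework based on Bregman iteration", J. Sci. Comput. 46 (2011), 20-46.

[13] Y. Xu, "First-order methods for constrained convex programming based on linearized augmented Lagrangian function", INFORMS J. Optim. 3 (2021), 89-117.

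[14] J. Chen and I. Loris, "On starting and stopping criteria for nested primal-dual iterations", Numer. Algorithms 82 (2019), 605-621.

[15] S. M. Robinson, "Some continuity properties of polyhedral multifunctions", Math. Program. Study 14 (1981), 206-214.

[16] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings", Bull. Amer. Math. Soc. 73 (1967), 591-597.

[17] J. H. Bramble, J. E. Pasciak and A. T. Vassilev, "Analysis of the inexact Uzawa algorithm for saddle point problems", SIAM J. Numer. Anal. 34 (1997), 1072-1092.

[18] M. Hong and Z.-Q. Luo, "On the linear convergence of the alternating direction method of multipliers", Math. Program. 162 (2017), 165-199.

[19] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems", Ekonom. i Mat. Metody 12 (1976), 747-756.

[20] A. Nemirovski, "Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems", SIAM J. Optim. 15 (2004), 229-251.
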